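# Geometric Scattering Networks of Bounded Order Determine Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric scattering transform attaches isometry invariant coefficients to a signal on a manifold, but different shapes can receive the same coefficients. On graphs, the usual remedy is to let a network act on functions of $k$ points, and a theorem of Cai, Fürer and Immerman shows that no fixed $k$ is enough. We prove that on manifolds a fixed $k$ is enough. Networks built from heat wavelets, absolute values and linear combinations, acting on functions of eleven points, determine every closed connected Riemannian manifold, together with any square integrable signal on it, up to isometry. The number eleven is independent of the dimension, and no genericity, analyticity or curvature assumption is made. These networks approximate every continuous isometry equivariant operator, and the Weisfeiler–Leman hierarchy collapses on manifolds. The proof passes to a tangent space, where it shows that an algebra of polynomials closed under Laplacians has the same identities in a few variables as the invariants of a compact group.

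## 1 Introduction

Mallat (2012) proposed the scattering transform, a cascade of wavelet filters and absolute values, as a tractable model of convolutional networks. Perlmutter et al. (2020) carried it to compact Riemannian manifolds by taking the filters to be functions of the Laplace–Beltrami operator. They asked for a representation that is invariant, stable and discriminative, both for signals on one manifold and for collections of manifolds. Their theorems concern the first two properties, as do later extensions (Chew et al., 2022; Chua and Yang, 2024).

Discriminative power is better understood on graphs. There it is measured by the Weisfeiler–Leman (WL) hierarchy, whose $k$-th level compares $k$-tuples of vertices (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019). The hierarchy does not collapse: some graphs on $n$ vertices require $k$ proportional to $n$ (Cai et al., 1992). For point clouds in $\mathbb R^d$, level $d-1$ suffices (Delle Rose et al., 2023).

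Less is known on continuous domains. Chen et al. (2022) formulated the first level of the WL test in terms of probability measures. Keriven et al. (2021) studied networks acting on functions of two points and proved universality for several particular families of kernels. The classical complete invariants of a manifold use unboundedly many points, as in the reconstruction theorem of Gromov (1999), or a choice of eigenbasis, as in Bérard et al. (1994). Fixing a frame gives a bound that grows with the dimension. The graph case suggests that some growth is unavoidable.

In this paper we show that no growth is needed. Section 2 recalls the geometric wavelet transform and applies it to functions of several points. Section 3 defines scattering networks of order $k$ and states the main results: order eleven gives a complete invariant, a universal class of equivariant operators, and a complete WL test. Section 4 states the rigidity theorems behind these results. To our knowledge, no dimension-free bound of this kind was known.

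The argument draws on three earlier ideas. Laplacian algebras, their equidistant level sets, and their use for polarization are due to Mendes and Radeschi (2020, 2023). Our passage to a subspace is modeled on the reduction of Luna and Richardson (1979), although here no group is given in advance. Generic stabilizers are controlled by the index method of Andreev et al. (1967). All proofs are in the appendices.

### 1.1 Notation

Throughout, $\mathcal M$ and $\mathcal M'$ are smooth, compact, connected Riemannian manifolds without boundary. Their dimensions are positive and are not assumed equal. All functions are real valued. We write $r$ for the geodesic distance, $\Delta\le 0$ for the Laplace–Beltrami operator, and $p_t$ for the kernel of $e^{t\Delta}$. The projection onto $E_\lambda=\ker(\Delta+\lambda)$ is $\pi_\lambda$, and its kernel is $K^{(\lambda)}$. For an isometry $\zeta$ we put $V_\zeta f=f\circ\zeta^{-1}$. Tuples are written in boldface.

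## 2 Geometric wavelet transforms on products of manifolds

Fix any $J\in\mathbb Z$. We use the heat wavelets of Perlmutter et al. (2020),
$$
W_J=\{A_J,\ \Psi_j: j\le J\},\qquad A_J=e^{2^J\Delta},\qquad \Psi_j=\big(e^{2^j\Delta}-e^{2^{j+1}\Delta}\big)^{1/2}.
$$
Each $T\in W_J$ commutes with isometries and has a smooth kernel $K_T$. The function $K_T(\cdot,y)$ is the response of $T$ to a Dirac mass at $y$. The squares of the filters telescope:
$$
e^{2^i\Delta}=A_J^2+\sum_{j=i}^J\Psi_j^2,\qquad i\le J. \tag{1}
$$

On functions of $(x_0,\dots,x_{k-1})\in\mathcal M^k$, we let $T_a$ denote $T$ acting in the variable $x_a$ alone. We use the same convention for other operators.

## 3 The higher-order geometric scattering transform

### 3.1 The role of completeness

An invariant representation is *complete* if it agrees on two inputs only when they differ by an isometry. If completeness fails, no classifier placed after the representation can recover the lost distinction.

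Networks that process functions of one point are not complete. Milnor (1964) constructed two isospectral flat tori that are not isometric. On both of them, the intrinsic signal $K_T(x,x)$ is the same constant. Filters, pointwise nonlinearities and integration therefore produce the same output from it. The question is how many points must be processed together.

### 3.2 Defining scattering networks of order $k$

A *scattering network of order $k$* is a finite formal expression built from the inputs
$$
1,\qquad Tf(x_a),\qquad K_T(x_a,x_b)\qquad (T\in W_J,\ \ 0\le a,b<k)
$$
by three operations:

1. filtering, $F\mapsto T_aF$ with $T\in W_J$;
2. the absolute value, $F\mapsto|F|$;
3. linear combinations with rational coefficients.

Given $\mathcal M$ and $f\in\mathbf L^2(\mathcal M)$, a network $F$ evaluates to a continuous function $F[\mathcal M,f]$ on $\mathcal M^k$. The *non-windowed scattering transform of order $k$* is the countable family
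$$
\overline S_k(\mathcal M,f)=\big\{\,\|F[\mathcal M,f]\|_{\mathbf L^1(\mathcal M^k)} : F\text{ of order }k\,\big\},
$$
indexed by $F$. The index set does not depend on the manifold. Already $\overline S_1$ contains the coefficients $\|\Psi_{j_m}|\cdots|\Psi_{j_1}f|\cdots|\|_1$, with $m\ge1$ and $j_i\le J$, of Perlmutter et al. (2020). Here "order" counts points, as it does for graph networks, and is unrelated to the number of layers.

### 3.3 Completeness and universality

**Theorem 3.1.** *Let $f\in\mathbf L^2(\mathcal M)$ and $f'\in\mathbf L^2(\mathcal M')$. Then*
$$
\overline S_{11}(\mathcal M,f)=\overline S_{11}(\mathcal M',f')
$$
*if and only if there is an isometry $\zeta:\mathcal M\to\mathcal M'$ with $f'=V_\zeta f$.*

Taking $\mathcal M=\mathcal M'$ gives completeness for signals on a fixed manifold. Taking $f=f'=0$ gives completeness for shapes, with no need to design an input signal.

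Restricting a network to the diagonal turns it into an equivariant operator on signals. Such operators are dense.

**Theorem 3.2.** *Let $\Phi:\mathbf L^2(\mathcal M)\to\mathbf C(\mathcal M)$ be continuous, with $\Phi V_\zeta=V_\zeta\Phi$ for all $\zeta\in\mathrm{Isom}(\mathcal M)$. For every compact $\mathcal K\subset\mathbf L^2(\mathcal M)$ and every $\varepsilon>0$, there is a network $F$ of order eleven such that*
$$
\sup_{f\in\mathcal K}\ \sup_{x\in\mathcal M}\big|\Phi(f)(x)-F[\mathcal M,f](x,\dots,x)\big|<\varepsilon .
$$

### 3.4 The Weisfeiler–Leman test on manifolds

The collapse is not special to wavelets. For $\mathbf x\in\mathcal M^k$, let $\mathbf x^{a\to y}$ be $\mathbf x$ with $x_a$ replaced by $y$. Define colors by
$$
c_0(\mathbf x)=\big(r(x_a,x_b)\big)_{a,b},\qquad
c_{n+1}(\mathbf x)=\Big(c_n(\mathbf x),\ \mathrm{Law}_y\big(c_n(\mathbf x^{0\to y}),\dots,c_n(\mathbf x^{k-1\to y})\big)\Big),
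$$
where $y$ is distributed according to normalized volume. This is the $k$-dimensional (folklore) WL refinement, with laws in place of multisets. We give spaces of laws the weak topology, so each $c_n$ is a continuous map into a compact metric space. Two manifolds are *$k$-WL equivalent* if, for every $n$, the color $c_n$ of a uniformly random tuple has the same law on both.

**Theorem 3.3.** *Two manifolds that are $11$-WL equivalent are isometric.*

Theorems 3.1–3.3 are proved in Appendix A.

## 4 Rigidity of Laplacian algebras

### 4.1 Algebras of features

We compare $(\mathcal M,f)$ and $(\mathcal M',f')$ by working on the disjoint union $\mathcal M^{11}\sqcup\mathcal M'^{11}$. A symbol such as $p_t$, $f$ or $\Delta_a$ then means the corresponding object on each part. A *heat algebra* is a uniformly closed unital algebra $\mathcal N$ of continuous functions on this union which, for every $t>0$,

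- contains $p_t(x_a,x_b)$ for $a\ne b$, and $e^{t\Delta}f(x_a)$ for all $a$;
- is invariant under each $e^{t\Delta_a}$.

**Theorem 4.1.** *Let $\mathcal N$ be a heat algebra.*

*(a) Suppose $x\in\mathcal M$ and $x'\in\mathcal M'$ satisfy $F(x,\dots,x)=F(x',\dots,x')$ for all $F\in\mathcal N$. Then there is an isometry $\zeta:\mathcal M\to\mathcal M'$ with $\zeta(x)=x'$ and $V_\zeta f=f'$.*

*(b) If every $F\in\mathcal N$ has the same mean over $\mathcal M^{11}$ as over $\mathcal M'^{11}$, then for every $x$ there is an $x'$ as in (a).*

The proof, in Appendix B, holds $x_0$ fixed and expands the features in Taylor series in the other ten variables. This leads to a question about polynomials.

### 4.2 Polynomials in ten vector variables

Let $X$ and $X'$ be nonzero finite-dimensional Euclidean spaces. A polynomial on $X^{10}\sqcup X'^{10}$ is a pair of polynomials, one on each part, in vector variables $v_1,\dots,v_{10}$. Adapting the terminology of Mendes and Radeschi (2020), we call a unital real algebra $\mathcal P$ of such polynomials *Laplacian* if it contains every $\langle v_a,v_b\rangle$ and is invariant under each Euclidean Laplacian $\Delta_a$.

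**Theorem 4.2.** *Let $\mathcal P$ be a Laplacian algebra, each element of which takes the same value at the two origins. Then there is a linear isometry $R$ of $X$ onto $X'$ such that*
$$
p(Rv_1,Rv_2,Rv_3)=p(v_1,v_2,v_3)\qquad(v_1,v_2,v_3\in X)
$$
*for every $p\in\mathcal P$ that depends only on the first three variables.*

With $\dim X$ variables one could simply match two orthonormal bases. With ten variables, the vectors that can be constructed from a tuple may span only a small part of $X$. Two propositions overcome this.

Let $\mathcal L$ consist of the elements of $\mathcal P$ that depend only on $v_1,\dots,v_8$. For $\mathbf v,\mathbf w\in X^8\sqcup X'^8$, write $\mathbf v\sim\mathbf w$ if $p(\mathbf v)=p(\mathbf w)$ for all $p\in\mathcal L$. Shorter tuples are padded with zeros. The first proposition models this relation by a group action.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.2, there are a subspace $Y\subset X$ and a compact group $G\subset\mathrm O(Y)$ such that every equivalence class meets $Y^8$ in exactly one $G$-orbit.*

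The second says that, for any compact group, invariants of degree at most two suffice once five vectors have been fixed.

**Proposition 4.4.** *Let $Y$ be a finite-dimensional Euclidean space and let $G\subset\mathrm O(Y)$ be compact. There is $\mathbf u\in Y^5$ whose stabilizer $H$ has the following property. Suppose $\mathbf a,\mathbf b\in Y^3$ satisfy*
$$
\langle w,a_i\rangle=\langle w,b_i\rangle,\qquad \langle Ba_i,a_l\rangle=\langle Bb_i,b_l\rangle\qquad(1\le i,l\le3)
$$
*for all $H$-fixed vectors $w$ and all linear maps $B$ commuting with $H$. Then $\mathbf b\in G\mathbf a$.*

Together they reduce Theorem 4.2 to the fact that a representation of a semisimple algebra is determined by its character. The propositions are proved in Appendices C and D, and Theorem 4.2 in Appendix E. The eleven variables consist of one base point, five fixed vectors, three free vectors and two auxiliary vectors.

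## 5 Conclusion

Scattering networks of one fixed order separate all closed connected Riemannian manifolds and all signals on them, although no fixed order separates all graphs. The least such order lies between two and eleven, and we do not know its value. Our networks combine channels linearly, which the original cascade does not. The results are also qualitative: they do not bound the depth or width needed to separate a given pair. Finding the optimal order, and obtaining such bounds under geometric assumptions, remain open.

## Appendix A. The Proof of Theorems 3.1, 3.2 and 3.3

All three theorems follow from Theorem 4.1. For the first two we need a lemma.

**Lemma A.1.** *The uniform closure $\mathcal N$ of the networks of order eleven, evaluated on $\mathcal M^{11}\sqcup\mathcal M'^{11}$, is a heat algebra.*

*Proof.* The set $\mathcal N$ is a closed real vector space that contains $1$ and is stable under absolute values. On a bounded interval, $s^2$ is a uniform limit of linear combinations of $1$, $s$ and the functions $|s-c|$. Hence $\mathcal N$ is stable under squaring, and so it is an algebra.

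Each $T_a$ is bounded in the uniform norm, so it preserves $\mathcal N$. By (1), so does $e^{2^i\Delta_a}$ for $i\le J$. Composition and continuity in $t$ give invariance under every $e^{t\Delta_a}$.

Now apply $T_a$ to the inputs $K_T(x_a,x_b)$, $a\neq b$, and $Tf(x_a)$, and sum as in (1). This gives $p_t(x_a,x_b)$ and $e^{t\Delta}f(x_a)$ for $t=2^i$, $i\le J$. Applying the semigroup gives them for all $t>0$. ∎

*Proof of Theorem 3.1.* The inputs and operations commute with isometries, which proves one direction.

Conversely, suppose the coefficients agree. The network $1$ shows that the volumes agree. Applying the hypothesis to $F+c$, with $c$ a large integer, shows that the two means of each network $F$ agree. This passes to uniform limits, so Lemma A.1 and Theorem 4.1 give the isometry. ∎

*Proof of Theorem 3.2.* The functions $(f,x)\mapsto F[\mathcal M,f](x,\dots,x)$ are continuous on $\mathcal K\times\mathcal M$. As in Lemma A.1, their uniform closure is a unital algebra.

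Suppose this algebra does not separate $(f,x)$ from $(f',x')$. Theorem 4.1(a), applied to two copies of $\mathcal M$, gives $f'=V_\zeta f$ and $x'=\zeta(x)$ for an isometry $\zeta$. Hence $\Phi(f')(x')=\Phi(f)(x)$. By the Stone–Weierstrass theorem, the algebra contains the function $(f,x)\mapsto\Phi(f)(x)$. ∎

*Proof of Theorem 3.3.* Take $f=f'=0$. Let $\mathcal N$ be the uniform closure of the functions $\phi\circ c_n$, with $\phi$ continuous and $n\ge0$. This is a unital algebra whose elements have equal means on the two parts. By Theorem 4.1, it suffices to show that it is a heat algebra.

As $s\to0$, the mean of $e^{-r(x_0,x_1)^2/4s}$ is asymptotic to $(4\pi s)^{d/2}/\mathrm{vol}(\mathcal M)$, where $d=\dim\mathcal M$. Hence the two dimensions agree. Define
$$
Q_s\phi(x)=\frac{\int e^{-r(x,y)^2/4s}\phi(y)\,dy}{\int e^{-r(x,y)^2/4s}\,dy}.
$$
The distance $r(x_a,y)$ can be read from $c_0(\mathbf x^{b\to y})$ for any $b\ne a$. Therefore $(Q_s)_a$ maps continuous functions of $c_n$ to continuous functions of $c_{n+1}$, and so it preserves $\mathcal N$.

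The $Q_s$ are contractions of $\mathbf C(\mathcal M)$. Taylor expansion in normal coordinates gives $(Q_s\phi-\phi)/s\to\Delta\phi$ uniformly for smooth $\phi$, and smooth functions form a core for $\Delta$. The product formula of Chernoff (1968) then gives $Q_{t/m}^m\to e^{t\Delta}$ strongly, hence uniformly on compact subsets of $\mathbf C(\mathcal M)$. Thus $e^{t\Delta_a}$ preserves $\mathcal N$.

Finally, for $a\ne b$,
$$
p_t(x_a,x_b)=\lim_{s\to0}e^{t\Delta_a}\big[(4\pi s)^{-d/2}e^{-r(x_a,x_b)^2/4s}\big]
$$
uniformly, so $p_t(x_a,x_b)\in\mathcal N$. ∎

## Appendix B. The Proof of Theorem 4.1

Let $\mathcal N^\infty$ be the algebra of smooth elements of $\mathcal N$. We use freely that a continuous function of an element of $\mathcal N$ lies in $\mathcal N$.

**Lemma B.1.** *The algebra $\mathcal N^\infty$ is invariant under each $\Delta_a$ and each $(\pi_\lambda)_a$. For $a\ne b$, it contains $K^{(\lambda)}(x_a,x_b)$ and $\pi_\lambda f(x_a)$. It also contains a function $\rho_{ab}(x_a,x_b)$ that equals $r(x_a,x_b)^2$ near the diagonal and is positive off the diagonal.*

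*Proof.* For smooth $F$, the quotient $(e^{t\Delta_a}F-F)/t$ converges uniformly to $\Delta_aF$.

List the union of the two spectra in increasing order. We have
$$
\pi_\lambda=\lim_{t\to\infty}e^{t\lambda}\Big(e^{t\Delta}-\sum_{\mu<\lambda}e^{-t\mu}\pi_\mu\Big),
$$
with uniform convergence of kernels. By induction, $(\pi_\lambda)_a$ preserves $\mathcal N$, and hence $\mathcal N^\infty$. Applying it to $p_t(x_a,x_b)$ and $e^{t\Delta}f(x_a)$ gives nonzero multiples of $K^{(\lambda)}(x_a,x_b)$ and $\pi_\lambda f(x_a)$.

By the formula of Varadhan (1967), $-4t\log p_t\to r^2$ uniformly on a compact manifold. Thus $r(x_a,x_b)^2\in\mathcal N$. Put $\rho_{ab}=\chi(r^2)$, where $\chi$ is smooth and nondecreasing, is the identity near $0$, and becomes constant before $r$ reaches either injectivity radius. ∎

*Proof of Theorem 4.1(b).* Let $\mathbf x=(x,\dots,x)$. Suppose every point of $\mathcal M'^{11}$ is separated from $\mathbf x$ by $\mathcal N$. By compactness, some finite sum $D=\sum_i(F_i-F_i(\mathbf x))^2$ with $F_i\in\mathcal N$ is at least some $\varepsilon>0$ on $\mathcal M'^{11}$. Then $\max(\varepsilon-D,0)$ has positive mean on $\mathcal M^{11}$ and zero mean on $\mathcal M'^{11}$, a contradiction.

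So some $\mathbf x'\in\mathcal M'^{11}$ is not separated from $\mathbf x$. All the $\rho_{ab}$ vanish at $\mathbf x'$, so it lies on the diagonal. ∎

*Proof of Theorem 4.1(a).* Put $X=T_x\mathcal M$ and $X'=T_{x'}\mathcal M'$. The *expansion* of $F\in\mathcal N^\infty$ is the pair of Taylor series at the origin of
$$
F(x,\exp_xv_1,\dots,\exp_xv_{10})\quad\text{and}\quad F(x',\exp_{x'}v_1,\dots,\exp_{x'}v_{10}).
$$
Let $\mathcal P$ be the set of polynomials on $X^{10}\sqcup X'^{10}$ that, for every $n$, agree to order $n$ with some expansion. This is a unital algebra. By hypothesis, its elements take equal values at the two origins.

*The algebra $\mathcal P$ is Laplacian.* For $a\ge1$, the operator
$$
F\mapsto\tfrac14\big(\Delta_a(\rho_{0a}F)-\rho_{0a}\Delta_aF-F\Delta_a\rho_{0a}\big)=\tfrac12\langle\nabla_a\rho_{0a},\nabla_aF\rangle
$$
preserves $\mathcal N^\infty$. By the Gauss lemma, it acts on expansions as the Euler operator $v_a\cdot\nabla_a$. The sum of these operators multiplies the component of degree $m$ by $m$. A polynomial in that sum can therefore retain degree $m$ and remove all other degrees up to any given $n$. Hence every homogeneous component of an expansion lies in $\mathcal P$, and $\mathcal P$ is graded.

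The quadratic components of $\rho_{0a}$ and $\rho_{ab}$ are $|v_a|^2$ and $|v_a-v_b|^2$, so $\mathcal P$ contains the inner products. Suppose $p\in\mathcal P$ is homogeneous of degree $m$, and the expansion of $F$ agrees with $p$ to order $m$. In normal coordinates, the component of degree $m-2$ of $\Delta_aF$ is the Euclidean Laplacian $\Delta_ap$. Thus $\mathcal P$ is Laplacian.

*Matching the eigenfunctions.* Let $R$ be given by Theorem 4.2. For smooth functions $\varphi$ on $\mathcal M$ and $\varphi'$ on $\mathcal M'$, let $\jmath\varphi$ and $\jmath'\varphi'$ be the Taylor series in $v\in X$ of $\varphi(\exp_xv)$ and $\varphi'(\exp_{x'}Rv)$. A nonzero eigenfunction on a connected manifold cannot vanish to infinite order at a point (Aronszajn, 1957). Hence $\jmath$ and $\jmath'$ are injective on each eigenspace.

The function $K^{(0)}=1/\mathrm{vol}$ shows that the volumes agree. By Lemma B.1, with $(\pi_0)_0$ supplying the integral, $\mathcal N^\infty$ contains
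$$
K^{(\lambda)}(x_1,x_2),\qquad \pi_\lambda f(x_1),\qquad \int K^{(\lambda)}(x_1,x_0)K^{(\mu)}(x_2,x_0)K^{(\nu)}(x_3,x_0)\,dx_0. \tag{2}
$$
These functions depend only on $x_1,x_2,x_3$, so $R$ matches their two Taylor series.

For orthonormal bases $(\varphi_i)$ of $E_\lambda$ and $(\varphi'_i)$ of $E'_\lambda$, the first function in (2) gives
$$
\sum_i\jmath\varphi_i\otimes\jmath\varphi_i=\sum_i\jmath'\varphi_i'\otimes\jmath'\varphi_i'.
$$
A tensor $\sum e_i\otimes e_i$ with linearly independent $e_i$ determines their span and the inner product for which they are orthonormal. So there is a surjective linear isometry $U_\lambda:E_\lambda\to E'_\lambda$ with $\jmath'U_\lambda=\jmath$. Let $U=\bigoplus_\lambda U_\lambda$.

By injectivity, the second function in (2) gives $Uf=f'$. The third gives
$$
\int_{\mathcal M}\varphi\psi\eta=\int_{\mathcal M'}(U\varphi)(U\psi)(U\eta)
$$
for all eigenfunctions $\varphi,\psi,\eta$. Therefore $U(\varphi\psi)=(U\varphi)(U\psi)$.

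*The isometry.* This last step is standard; compare Arendt et al. (2012). The unitary $U$ intertwines the Laplacians, so it restricts to a topological isomorphism $\mathbf C^\infty(\mathcal M)\to\mathbf C^\infty(\mathcal M')$. Finite sums of eigenfunctions are dense in $\mathbf C^\infty$, so this restriction is an algebra isomorphism. It is therefore composition with the inverse of a diffeomorphism $\zeta:\mathcal M\to\mathcal M'$. Comparing the principal symbols of the Laplacians shows that $\zeta$ is an isometry. Finally, $(U\varphi)(x')=\varphi(x)$ for every eigenfunction $\varphi$, so $\zeta(x)=x'$. ∎

## Appendix C. The Proof of Proposition 4.3

We begin with some consequences of the hypotheses. Since $\Delta_1|v_1|^2$ is twice the dimension, $\dim X=\dim X'$. For $p,q\in\mathcal P$,
$$
\langle\nabla_ap,\nabla_aq\rangle=\tfrac12\big(\Delta_a(pq)-p\Delta_aq-q\Delta_ap\big)\in\mathcal P. \tag{3}
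$$
Taking $q=\langle v_a,v_b\rangle$ shows that every operator $v_b\cdot\nabla_a$ preserves $\mathcal P$.

These operators generate the action of $\mathfrak{gl}_{10}$ by linear substitution of the variables. The elements of $\mathcal P$ of bounded degree form a finite-dimensional space, which is therefore invariant under substitutions near the identity. Invariance is a polynomial condition on the substitution matrix, so it holds for all matrices. In particular, equivalent tuples remain equivalent when the same linear substitution is applied to both. They also have the same inner products.

Choose a sequence spanning $\mathcal L$, and let $\tau(\mathbf v)\in\mathbb R^{\mathbb N}$ list its values at $\mathbf v$. Thus $\mathbf v\sim\mathbf w$ exactly when $\tau(\mathbf v)=\tau(\mathbf w)$. The proposition rests on two lemmas.

**Lemma C.1.** *Let $\mathbf v\sim\mathbf w$ and $r_1,\dots,r_8\ge0$. Then $\tau$ has the same law under the uniform measures on the products of spheres $\prod_aS(v_a,r_a)$ and $\prod_aS(w_a,r_a)$. Consequently, for every $\mathbf y$ in the space containing $\mathbf v$, there is $\mathbf z\sim\mathbf y$ in the space containing $\mathbf w$ such that $|z_a-w_a|=|y_a-v_a|$ for all $a$.*

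**Lemma C.2.** *To each $\mathbf v\in X^8$ one can attach a subspace $Y(\mathbf v)\subset X$, spanned by the values at $\mathbf v$ of a fixed family of polynomial maps, such that:*

*(a) $Y(\mathbf v)$ contains every $v_a$ and every $\nabla_ap(\mathbf v)$ with $p\in\mathcal L$;*

*(b) if $\mathbf b\in Y(\mathbf v)^8$, then $Y(\mathbf b)\subset Y(\mathbf v)$;*

*(c) if $\mathbf v\sim\mathbf w$ in $X^8$, there is a linear isometry $g$ of $Y(\mathbf v)$ onto $Y(\mathbf w)$ with $g\mathbf v=\mathbf w$ and $g\mathbf b\sim\mathbf b$ for all $\mathbf b\in Y(\mathbf v)^8$.*

*Proof of Proposition 4.3.* Call $\mathbf v\in X^8$ *regular* if both $\dim Y(\mathbf v)$ and the dimension of $\{dp(\mathbf v):p\in\mathcal L\}$ are as large as possible. Regular tuples form a nonempty Zariski open set.

Write $[\mathbf w]$ for the part of the class of $\mathbf w$ that lies in $X^8$. It is compact. It is also nonempty, by Lemma C.1 applied to the two origins. We claim that
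$$
\text{if }\mathbf v\text{ is regular, every point of }[\mathbf w]\text{ nearest to }\mathbf v\text{ lies in }Y(\mathbf v)^8. \tag{4}
$$

Let $\mathbf y$ be such a point. For any $\mathbf v^*\in[\mathbf v]$, Lemma C.1 gives $\mathbf z\in[\mathbf w]$ with $|\mathbf z-\mathbf v|=|\mathbf y-\mathbf v^*|$. Hence $|\mathbf y-\mathbf v^*|\ge|\mathbf y-\mathbf v|$. So $\mathbf v$ is in turn a point of $[\mathbf v]$ nearest to $\mathbf y$.

Choose a maximal family $p_1,\dots,p_m\in\mathcal L$ with independent differentials at $\mathbf v$. By regularity, their differentials span all the $dp$, $p\in\mathcal L$, throughout a neighborhood of $\mathbf v$. Their connected local level manifold through $\mathbf v$ therefore lies in $[\mathbf v]$. The vector $\mathbf y-\mathbf v$ is normal to this manifold, so it is a linear combination of the $\nabla p_i(\mathbf v)$. Lemma C.2(a) now gives (4).

Fix a regular $\mathbf v$, and set
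$$
Y=Y(\mathbf v),\qquad G=\{g\in\mathrm O(Y): g\mathbf b\sim\mathbf b\text{ for all }\mathbf b\in Y^8\}.
$$
Then $G$ is a compact group, and each of its orbits lies in one class. By (4), every class meets $Y^8$. It remains to show that equivalent points of $Y^8$ lie in one orbit.

Regular tuples are dense in $Y^8$, since they form a Zariski open subset containing $\mathbf v$. For each regular $\mathbf w\in Y^8$, Lemma C.2(b) and maximality give $Y(\mathbf w)=Y$.

Let $\mathbf w,\mathbf z\in Y^8$ be regular, and let $\mathbf y\in[\mathbf w]$ be nearest to $\mathbf z$. By (4), $\mathbf y\in Y^8$. The isometry of Lemma C.2(c) maps $Y=Y(\mathbf w)$ onto $Y(\mathbf y)\subset Y$, so it belongs to $G$. Hence $\mathbf y\in G\mathbf w$, and
$$
\operatorname{dist}(\mathbf z,G\mathbf w)=\operatorname{dist}(\mathbf z,[\mathbf w]). \tag{5}
$$

Now let $\mathbf w\sim\mathbf z$ be arbitrary points of $Y^8$. Choose regular $\mathbf w_n\to\mathbf w$ and $\mathbf z_n\to\mathbf z$ in $Y^8$. By Lemma C.1, the set $[\mathbf w_n]$ contains a point at distance $|\mathbf w_n-\mathbf w|$ from $\mathbf z$. By (5), $\operatorname{dist}(\mathbf z_n,G\mathbf w_n)\to0$. Compactness of $G$ gives $\mathbf z\in G\mathbf w$. ∎

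*Proof of Lemma C.1.* By Pizzetti's formula, the mean of a polynomial $q$ over the sphere $S(v,r)$ is a finite sum $\sum_m\gamma_mr^{2m}\Delta^mq(v)$, where the $\gamma_m$ depend only on the dimension. Apply this in each variable. Since $\mathcal L$ is invariant under $\Delta_1,\dots,\Delta_8$, every $p\in\mathcal L$ has the same mean over the two products of spheres.

As $\mathcal L$ is an algebra, the two laws of $\tau$ have the same moments. They are compactly supported, so they are equal by the Stone–Weierstrass theorem. Their supports are the images of the two products under $\tau$. Taking $r_a=|y_a-v_a|$ gives the last assertion. ∎

*Proof of Lemma C.2.* Let $\mathcal C$ be the vector space of polynomial maps $t(v_1,\dots,v_8)$, with values in $X$ on $X^8$ and in $X'$ on $X'^8$, such that $\langle t,v_{10}\rangle\in\mathcal P$. Define
$$
Y(\mathbf v)=\{t(\mathbf v):t\in\mathcal C\}.
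$$
The space $\mathcal C$ contains each $v_a$. It contains $\nabla_ap$ for $p\in\mathcal L$, because $v_{10}\cdot\nabla_a$ preserves $\mathcal P$. This proves (a). Applying (3) in the variable $v_{10}$ shows that $\langle s,t\rangle\in\mathcal L$ for $s,t\in\mathcal C$.

If $s\in\mathcal C$, $a\le 8$, and $q\in\mathcal P$ does not depend on $v_9$, then
$$
(s\cdot\nabla_a)q=\big\langle\nabla_9\langle s,v_9\rangle,\ \nabla_9(v_9\cdot\nabla_aq)\big\rangle\in\mathcal P .
$$
Take $q\in\mathcal L$, or $q=\langle t,v_{10}\rangle$ with $t\in\mathcal C$. We find that for $\mathbf s\in\mathcal C^8$, the operator $\partial_{\mathbf s}=\sum_as_a\cdot\nabla_a$ preserves both $\mathcal L$ and $\mathcal C$.

Let $Q$ belong to one of these two spaces, and let $\mathbf s^i\in\mathcal C^8$. The higher differentials of $Q$ satisfy
$$
D^{m+1}Q[\mathbf s^0,\dots,\mathbf s^m]=\partial_{\mathbf s^0}\big(D^mQ[\mathbf s^1,\dots,\mathbf s^m]\big)-\sum_{i=1}^mD^mQ[\mathbf s^1,\dots,\partial_{\mathbf s^0}\mathbf s^i,\dots,\mathbf s^m].
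$$
By induction, all these expressions belong to the same space as $Q$. For $\mathbf t\in\mathcal C^8$, Taylor's formula gives the finite sum
$$
Q\circ\mathbf t=\sum_m\frac1{m!}D^mQ[\mathbf t-\mathbf v,\dots,\mathbf t-\mathbf v].
$$
Hence $\mathcal L$ and $\mathcal C$ are both stable under composition with $\mathbf t$. The statement for $\mathcal C$ gives (b).

For (c), define $g(t(\mathbf v))=t(\mathbf w)$. Since $\langle s,t\rangle\in\mathcal L$, this is a well-defined linear isometry onto $Y(\mathbf w)$, and $g\mathbf v=\mathbf w$. If $\mathbf b=\mathbf t(\mathbf v)$ and $p\in\mathcal L$, then
$$
p(g\mathbf b)=(p\circ\mathbf t)(\mathbf w)=(p\circ\mathbf t)(\mathbf v)=p(\mathbf b).\qquad∎
$$

## Appendix D. The Proof of Proposition 4.4

We use two classical facts.

**Principal orbits** (Bredon, 1972, Chapter IV). In an orthogonal representation of a compact group, the principal points form an open dense set. The stabilizer of a principal point acts trivially on the normal space to its orbit.

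**Representations of small index** (Andreev et al., 1967). The *index* of a representation of a simple Lie algebra is the ratio of its trace form to the Killing form. It is additive over direct sums. Up to isomorphisms of the Lie algebra, every nontrivial irreducible complex representation of index at most $1/4$ appears in the following table.

| Representation | Index |
|---|---|
| standard, of $\mathfrak{so}_n$ | $1/(n-2)$ |
| standard, of $\mathfrak{sl}_n$ | $1/(2n)$ |
| standard, of $\mathfrak{sp}_{2n}$ | $1/(2n+2)$ |
| spin, of $\mathfrak{so}_7$ | $1/5$ |
| $7$-dimensional, of $\mathfrak g_2$ | $1/4$ |
| half-spin, of $\mathfrak{so}_{10}$ | $1/4$ |
| $27$-dimensional, of $\mathfrak e_6$ | $1/4$ |

*Step 1: decomposing $Y$.* Let $\mathfrak g$ be the Lie algebra of $G$. Call a simple ideal $\mathfrak s\subset\mathfrak g$ *small* if its index on $Y$ is at most $1/4$. Let $Y_{\mathfrak s}$ be the orthogonal complement of the vectors it annihilates.

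In the complexification of a real representation, constituents that are not of real type occur in pairs. This excludes the last two rows of the table and doubles the second and third. Two inequivalent real irreducible representations of index at most $1/4$ then exist only for $\mathfrak{so}(6)$, $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$. In those cases each has index at least $1/6$, so two cannot occur together. Every small ideal is therefore of one of two kinds.

- *Classical.* Here $Y_{\mathfrak s}=\mathbb K^{n\times m}$, with $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. The ideal is $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$, acting on the left. The number $4m$ is at most $n-2$, $n$ or $n+1$, respectively.
- *Exceptional.* Here $Y_{\mathfrak s}$ is $\mathbb R^7$ under $\mathfrak g_2$, or $\mathbb R^8$ under $\mathfrak{spin}(7)$.

Let $\mathcal B_{\mathfrak s}$ be the commutant of $\mathfrak s$ in $\mathrm{End}(Y_{\mathfrak s})$. In the classical case it is $\mathbb K^{m\times m}$ acting on the right, and in the exceptional case it is $\mathbb R$. In both cases its skew-symmetric part has dimension less than $\dim\mathfrak s$.

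The spaces $Y_{\mathfrak s}$ of distinct small ideals are orthogonal. Indeed, they are $\mathfrak g$-invariant and their projections commute. If two of them met nontrivially, each ideal would embed in the skew-symmetric part of the other's commutant. Each would then have smaller dimension than the other. We may thus write
$$
Y=Y_0\oplus\bigoplus_{\mathfrak s\text{ small}}Y_{\mathfrak s}.
$$

Let $K\subset G$ be the compact subgroup of elements that preserve each $Y_{\mathfrak s}$ and act on it by a central element of $\mathcal B_{\mathfrak s}$. Since $\mathfrak g$ acts on $Y_{\mathfrak s}$ through $\mathfrak s+\mathcal B_{\mathfrak s}$, the Lie algebra $\mathfrak k$ of $K$ is an ideal of $\mathfrak g$. Each simple ideal of $\mathfrak k$ acts trivially on every $Y_{\mathfrak s}$. It is therefore not small, and its index on $Y_0$ exceeds $1/4$.

*Step 2: choosing the vectors.* Choose $\mathbf u\in Y^5$ with the following properties.

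1. The point $\mathbf u$ is principal for $G$.
2. The $Y_0$-components of $u_1,\dots,u_4$ form a principal point of $Y_0^4$ for $K$.
3. In each classical summand, the matrices $u_1^*u_2$ and $u_1^*u_3$ generate $\mathbb K^{m\times m}$ as a real algebra, and $u_1\neq0$.
4. In each exceptional summand, no nonzero element of $\mathfrak s$ annihilates $u_1,\dots,u_4$.

Each property holds on an open dense set. For the third, note that $\mathbb K^{m\times m}$ is generated by two elements, and that any pair of matrices arises in this way because $n\ge m$. For the fourth, recall the chain of successive generic stabilizers $\mathrm{Spin}(7)\supset G_2\supset\mathrm{SU}(3)\supset\mathrm{SU}(2)\supset1$.

Let $N$ be the sum of $Y_0$, the exceptional summands, and the subspaces $\mathcal B_{\mathfrak s}u_1$ of the classical summands.

*Step 3: if $\xi\in\mathfrak g$ annihilates $u_1,\dots,u_4$, then it annihilates $N$.* Write $\xi=\eta+\sum_{\mathfrak s}\xi_{\mathfrak s}$, where $\xi_{\mathfrak s}\in\mathfrak s$ and $\eta$ commutes with all small ideals.

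On an exceptional summand, $\eta$ vanishes, so $\xi_{\mathfrak s}=0$ by property 4. On a classical summand, $\eta$ is right multiplication by a skew-Hermitian matrix $C$. For $a,b\le4$,
$$
0=(\xi u_a)^*u_b+u_a^*(\xi u_b)=u_a^*u_bC-Cu_a^*u_b .
$$
By property 3, $C$ is central. Thus $\xi$ commutes with $\mathcal B_{\mathfrak s}$ and annihilates $\mathcal B_{\mathfrak s}u_1$. We have also shown that $\eta\in\mathfrak k$.

On $Y_0$ we have $\xi=\eta$, and $\eta$ annihilates the principal point in property 2. It acts trivially on the normal space of the $K$-orbit of that point. On the tangent space it acts by a quotient of $\operatorname{ad}\eta$. In Hilbert–Schmidt norms, this gives
$$
4\,\big\|\eta|_{Y_0}\big\|^2\le\big\|\operatorname{ad}\eta|_{\mathfrak k}\big\|^2 .
$$
Split $\eta$ into its central component $\eta_0$ and its components $\eta_i$ in the simple ideals of $\mathfrak k$, which have indices $\iota_i>1/4$. These components are orthogonal for every invariant symmetric form. Hence
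$$
4\,\big\|\eta_0|_{Y_0}\big\|^2+\sum_i(4\iota_i-1)\,\|\operatorname{ad}\eta_i\|^2\le0,
$$
and $\eta$ vanishes on $Y_0$.

*Step 4: the stabilizer.* Let $h\in H$ and $y\in Y$. By property 1, the vector
$$
(h-1)(0,0,0,0,y)=(0,0,0,0,hy-y)
$$
is tangent to $G\mathbf u$ at $\mathbf u$. So $hy-y=\xi u_5$ for some $\xi$ as in Step 3. Since $\xi$ is skew-symmetric and annihilates $N$, we get $hy-y\perp N$. This holds for all $y$, so $h$ fixes $N$ pointwise.

The element $h$ permutes the small ideals, and it fixes a nonzero vector in each $Y_{\mathfrak s}$. It therefore preserves each $Y_{\mathfrak s}$ and normalizes $\mathcal B_{\mathfrak s}$. For classical $\mathfrak s$ and $B\in\mathcal B_{\mathfrak s}$, the maps $hBh^{-1}$ and $B$ agree on $\mathcal B_{\mathfrak s}u_1$. This is a nonzero module over a simple algebra, so it is faithful. Hence $h$ commutes with $\mathcal B_{\mathfrak s}$.

*Step 5: conclusion.* Let $\mathbf a,\mathbf b$ satisfy the hypotheses of the proposition. By Step 4, their components in $Y_0$ and in the exceptional summands agree. In a classical summand, letting $B$ range over $\mathcal B_{\mathfrak s}$ gives $a_i^*a_l=b_i^*b_l$.

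The $n\times3m$ matrices $(a_1\ a_2\ a_3)$ and $(b_1\ b_2\ b_3)$ thus have the same Gram matrix. They differ by left multiplication by an element of $\mathrm O(n)$, $\mathrm U(n)$ or $\mathrm{Sp}(n)$. In the first two cases $n>3m$, so this element can be chosen with determinant one. In every case it is realized by the connected subgroup of $G$ with Lie algebra $\mathfrak s$, which acts trivially on the other summands. The product of these elements maps $\mathbf a$ to $\mathbf b$. ∎

## Appendix E. The Proof of Theorem 4.2

Take $Y$ and $G$ from Proposition 4.3, and $\mathbf u$ and $H$ from Proposition 4.4. Put $\mathbf u_X=\mathbf u$. By Lemma C.1, choose $\mathbf u_{X'}\in X'^5$ equivalent to $\mathbf u$. Below, $Z$ denotes either $X$ or $X'$.

*Step 1: models.* Let $\mathbf a$ be a tuple of at most three vectors of $Z$. A *model* of $\mathbf a$ is a tuple $\mathbf b$ of vectors of $Y$ such that
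$$
(\mathbf u,\mathbf b)\sim(\mathbf u_Z,\mathbf a).
$$

Models exist. Indeed, Proposition 4.3 gives a tuple $(\mathbf u^*,\mathbf b^*)$ in $Y$ equivalent to $(\mathbf u_Z,\mathbf a)$. Then $\mathbf u^*\sim\mathbf u$, so $g\mathbf u^*=\mathbf u$ for some $g\in G$, and $g\mathbf b^*$ is a model. The same proposition shows that the model is unique up to $H$.

Models respect inner products and linear substitutions. They can also be extended: if $b$ is a model of $a$ and $b^*\in Y$, then Lemma C.1 gives $a^*\in Z$ such that $(b,b^*)$ is a model of $(a,a^*)$.

*Step 2: representations.* Let $\mathcal A$ be the algebra of linear maps of $Y$ that commute with $H$. It is closed under transposition, so it is semisimple. For $B\in\mathcal A$ and an $H$-fixed vector $w\in Y$, define $\sigma_Z(B)\in\mathrm{End}(Z)$ and $\ell_Z(w)\in Z$ by
$$
\langle\sigma_Z(B)a_1,a_2\rangle=\langle Bb_1,b_2\rangle,\qquad\langle\ell_Z(w),a_1\rangle=\langle w,b_1\rangle, \tag{6}
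$$
where $(b_1,b_2)$ is a model of $(a_1,a_2)$.

The right sides do not depend on the choice of model. They are respectively bilinear and linear in the $a_i$, because each identity expressing this involves at most three vectors and can be checked in one model. The maps $\sigma_Z$ and $\ell_Z$ are linear, and $\sigma_Z$ preserves the identity and transposes.

We show that $\sigma_Z$ is multiplicative. Let $(b_1,b_2,b_3)$ be a model of $(a_1,a_2,a_3)$, where $a_3=\sigma_Z(B)a_1$. By (6),
$$
\langle Bb_1,b_3\rangle=|a_3|^2=|b_3|^2 .
$$
Choose $a^*$ so that $(b_1,Bb_1)$ is a model of $(a_1,a^*)$. Then
$$
|Bb_1|^2=\langle a_3,a^*\rangle\le|b_3|\,|Bb_1| .
$$
These two relations give $|Bb_1-b_3|^2=|Bb_1|^2-|b_3|^2\le0$, so $b_3=Bb_1$. For any $B'\in\mathcal A$, it follows that
$$
\langle\sigma_Z(B')\sigma_Z(B)a_1,a_2\rangle=\langle B'Bb_1,b_2\rangle=\langle\sigma_Z(B'B)a_1,a_2\rangle .
$$

*Step 3: equality of characters.* Consider the function $a\mapsto\langle\sigma_Z(B)a,a\rangle$ on the disjoint union of the unit spheres of $X$ and $X'$. It is continuous and depends only on $\tau(\mathbf u_Z,a)$. By compactness, it is a continuous function of $\tau(\mathbf u_Z,a)$. By Lemma C.1, its means over the two spheres agree. Since $\dim X=\dim X'$,
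$$
\operatorname{tr}\sigma_X(B)=\operatorname{tr}\sigma_{X'}(B)\qquad(B\in\mathcal A).
$$
The two representations of the semisimple real algebra $\mathcal A$ are therefore isomorphic. Both preserve transposes, so the orthogonal factor in the polar decomposition of an isomorphism also intertwines them. Call this isometry $R:X\to X'$.

For $H$-fixed vectors $w_1,w_2$, the rank-one map $w_1\otimes w_2$ lies in $\mathcal A$. By (6),
$$
\sigma_Z(w_1\otimes w_2)=\ell_Z(w_1)\otimes\ell_Z(w_2).
$$
Thus the linear maps $R\ell_X$ and $\ell_{X'}$ have the same tensor square, and so they agree up to a single sign. Replacing $R$ by $-R$ if necessary, we have $R\ell_X=\ell_{X'}$.

*Step 4: conclusion.* Let $\mathbf a\in X^3$. Let $\mathbf b$ be a model of $\mathbf a$, and let $\mathbf b'$ be a model of $R\mathbf a$. By (6) and Step 3, the triples $\mathbf b$ and $\mathbf b'$ satisfy the hypotheses of Proposition 4.4. They therefore lie in one $G$-orbit, and
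$$
\mathbf a\sim\mathbf b\sim\mathbf b'\sim R\mathbf a .
$$
Hence $p(R\mathbf a)=p(\mathbf a)$ for every $p\in\mathcal P$ that depends only on the first three variables. ∎
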